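\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\QED}{$\mathcal{QED}$.}

\begin{document}

\title{Sharp Kernel-Free Tail Bounds for Exponential Average Tests\\ with a Nuisance Parameter under the Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Andrews--Ploberger exponential average statistic $\cE_c$, $0\le c<\infty$, put on the chi-squared scale, when the null limit is a chi-squared process with $k$ degrees of freedom and unknown covariance kernel. The main results are: (\textit{i}) If $x\ge(1+c)(k+2\sqrt k+2)$, the largest value of $P(\cE_c>x)$ over all kernels and weights is exactly $P(\chi^2_k>x)$. In this range the ordinary chi-squared critical value is valid without a bootstrap, and no smaller value is valid for all kernels. For $k\le2$ the same holds at the 5\% level when $c\le1/2$, and at the 1\% level when $c\le1$. (\textit{ii}) The equality fails whenever $0<x<k(1+c)$. For $k=1$ this boundary is correct up to a term of order $\log(2+c)$. (\textit{iii}) For fixed $k$, an explicit critical value has worst case size $\alpha(1+o(1))$ as $\alpha\to0$, uniformly in $c$. For large $c$ it is given by the Edwards--Lindman--Savage bound on a Bayes factor. The proofs decompose Gaussian measure along the gradient lines of the statistic.
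\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks when a smoothed test can be calibrated without knowing how its components depend on each other. Let $\cT_n(\lambda)\ge0$ be a Wald, score or likelihood ratio statistic for $k$ restrictions, where the nuisance parameter $\lambda\in\Lambda$ plays no role under the null hypothesis $H_0$. In regular problems the null limit is a chi-squared process $\cT(\lambda)=\|Z(\lambda)\|^2$, with $Z$ a Gaussian process and $Z(\lambda)\sim N(0,I_k)$.

Andrews and Ploberger (1994) showed that, in a likelihood setting, weighted average local power is maximized by rejecting for large values of
\begin{equation}\label{AP}
(1+c)^{-k/2}\int_\Lambda\exp\Big\{\frac{c}{2(1+c)}\cT_n(\lambda)\Big\}\mu(d\lambda).
\end{equation}
Here $\mu$ is a probability measure, and $c>0$ sets the distance of the alternatives at which power is aimed. We use the increasing transform
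\begin{equation}\label{En}
\cE_{n,c}\equiv\frac2\kappa\log\int_\Lambda e^{\kappa\cT_n(\lambda)/2}\mu(d\lambda),\qquad \kappa\equiv\frac c{1+c},
\end{equation}
and its limit at $c=0$, the average $\cE_{n,0}\equiv\int_\Lambda\cT_n(\lambda)\mu(d\lambda)$. The null limit law depends on the covariance kernel of $Z$. The standard remedy is to estimate the kernel and simulate (Hansen, 1996).

Hill (2015) sought a smoothed test that has power comparable to (\ref{AP}) and a critical value that does not involve the kernel. His p-value occupation time [PVOT] test rejects when the pointwise level $\alpha$ tests reject on more than a fraction $\alpha$ of $\Lambda$. That test does not have level $\alpha$ in general. Let $Z$ take independent $N(0,1)$ values on $19$ disjoint closed subintervals of $[0,1]$, each longer than $.05$, with continuous unit variance interpolation between them. At $\alpha=.05$ the PVOT test rejects with probability at least $1-.95^{19}>.62$. (In the proof of Lemma A.1 of that paper, the constant term of an exponential series, which is $1$, is bounded by $\alpha$.)

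We show that Hill's goal is met by the optimal statistics themselves. Let $x_\alpha$ be the upper $\alpha$ quantile of $\chi^2_k$, and consider
\begin{equation}\label{test}
\text{\textbf{Chi-Squared Rule:} reject $H_0$ if $\cE_{n,c}>x_\alpha$.}
\end{equation}

First, if $x_\alpha>(1+c)(k+2\sqrt k+2)$, then (\ref{test}) has asymptotic level $\alpha$ for every kernel, every $\mu$ and every dimension of $\Lambda$. The worst case is a process that is constant in $\lambda$. A finer condition, available for $c\le2/k$, reaches the usual significance levels for moderate $c$.

Second, a restriction of this type is necessary. The rule is oversized for some kernel whenever $x_\alpha<k(1+c)$. For $k=1$ it is valid once $x_\alpha>1+c+C\log(2+c)$, where $C$ is an absolute constant.

Third, we treat the other side of the boundary, asymptotically as $\alpha\to0$. The statistic (\ref{AP}) is a Bayes factor. When $x_\alpha<k(1+c)$, comparing it with $(k/x_\alpha)^{k/2}e^{(x_\alpha-k)/2}$ gives worst case size $\alpha(1+o(1))$, uniformly in $c$. This threshold is the largest Bayes factor that a centered spherical normal prior can give to the single observation $\chi_k^2=x_\alpha$ (Edwards, Lindman and Savage, 1963).

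The closest earlier work concerns $c=0$, where the limit is a Gaussian quadratic form. Bierens and Ploberger (1997) gave the kernel-free critical values $3.23$, $4.26$ and $6.81$ at levels 10\%, 5\% and 1\%. Sz\'ekely and Bakirov (2003) proved that $\chi^2_1$ has the largest tail among nonnegative Gaussian quadratic forms with mean one, at thresholds above about $1.54$. This is the case $c=0$, $k=1$ of our first result, with a better range. Related comparisons of gamma sums are in Bock et al.\ (1987). These arguments diagonalize the form, which has no analogue when $c>0$.

For $c>0$, the inequality of Gozlan et al.\ (2017) for convex functions of a Gaussian vector bounds the tail of the limit of (\ref{AP}) at $t$ by a quantity of order $1/(t\sqrt{\log t})$. Our third result shows that the worst case for these statistics has order $1/(t\log t)$. For $k=2$, (\ref{test}) compares a power mean of p-values, with exponent $-\kappa$, to $\alpha$. Under arbitrary dependence that mean must be multiplied by $(1-\kappa)^{-1/\kappa}\ge e$ (Vovk and Wang, 2020), so joint normality matters. Our proofs reduce a Gaussian inequality to inequalities on curves. This is in the spirit of localization (Kannan, Lov\'asz and Simonovits, 1995), although our curves are simply the gradient lines of the statistic.

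Section \ref{sec:theory} states the exact results and Section \ref{sec:large} treats large $c$. Section \ref{sec:ex} returns to the examples at conventional levels. Section \ref{sec:conc} concludes.

\subsection{Examples}

\begin{example}[\textbf{Test of Functional Form}]\label{ex:cm}
The conditional moment statistic of Bierens (1990) is the square of a standardized sample covariance between regression residuals and a weight indexed by $\lambda$. Under strong identification and standard regularity conditions it converges weakly to a squared unit variance Gaussian process (see Hill, 2015, Section 3.2). Thus $k=1$. The kernel depends on the regressor distribution and on any conditional heteroskedasticity.
\end{example}

\begin{example}[\textbf{Test of a Threshold Effect}]\label{ex:thr}
Suppose an intercept and a slope may change when a covariate exceeds an unknown threshold $\lambda$. Under the conditions of Hansen (1996), the robust Wald statistic converges to a chi-squared process with $k=2$. Its kernel again depends on the data generating process.
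\end{example}

\section{Asymptotic Theory}\label{sec:theory}

Throughout, $k\ge1$ is an integer, $0\le c<\infty$, and
\[
\beta\equiv1-\kappa=\frac1{1+c},\qquad y_0\equiv k(1+c).
\]
We write $X$ for a $\chi^2_k$ variable, $f$ for its density and $S$ for its upper tail. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Chi-squared laws with non-integer degrees of freedom are the corresponding gamma laws.

\begin{assumption}[limit process]\label{as}
$(\Lambda,\mu)$ is a probability space, and $\cT(\lambda)=\|Z(\lambda)\|^2$. Here $Z$ is a jointly measurable, centered, $\mathbb R^k$-valued Gaussian process with $\operatorname{Cov}(Z(\lambda))\preceq I_k$ for every $\lambda$.
\end{assumption}

Define $\cE_c$ as in (\ref{En}), with $\cT$ in place of $\cT_n$. Our object is the worst case tail
\[
\cW_c(x)\equiv\sup P(\cE_c>x),
\]
where the supremum is over all $(\Lambda,\mu,Z)$ that satisfy Assumption \ref{as}. A process that is constant in $\lambda$ shows that $\cW_c\ge S$. All proofs not given in the text are in Appendix \ref{app}.

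\begin{theorem}\label{th:main}\ \newline
$a.$ If $x\ge(1+c)(k+2\sqrt k+2)$ then $\cW_c(x)=S(x)$.\newline
$b.$ If $0<x<k(1+c)$ then $\cW_c(x)>S(x)$.\newline
$c.$ There is an absolute constant $C$ such that, for $k=1$, $\cW_c(x)=S(x)$ whenever $x\ge1+c+C\log(2+c)$.
\end{theorem}

Part ($a$) comes from bounds that hold on a wider range. Define
\[
H(y)\equiv\frac12\Big\{\beta y-k-k\log\frac{\beta y}k\Big\},\qquad
Q_\nu(x)\equiv\int_x^\infty e^{-(\nu-1)H(y)}f(y)\,dy .
\]
The function $H$ is nonnegative, vanishes at $y_0$, and increases on $[y_0,\infty)$. The suprema below are over real $\nu$.

\begin{theorem}\label{th:fine}
Let $x\ge(1+c)\max\{k,2\}$.\newline
$a.$ For every $c$, $\cW_c(x)\le\sup_{\nu\ge1}\nu Q_\nu(x)$. If $E[H(X)\mid X>x]\ge1$ then $\cW_c(x)=S(x)$.\newline
$b.$ If $c\le2/k$ then
\begin{equation}\label{gam}
\cW_c(x)\le\sup_{\nu\ge1}P\Big(\chi^2_{\nu k}>\frac{\nu+c}{1+c}\,x\Big).
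\end{equation}
If also $E[H(X)\mid X>x]\ge E[H(X)]$ then $\cW_c(x)=S(x)$.
\end{theorem}

\begin{remark}
Each sufficient condition in Theorem \ref{th:fine} remains true when $x$ is increased. The bounds also hold when $Z$ is Gaussian only conditionally on a random kernel, since they can be applied conditionally.
\end{remark}

\begin{corollary}\label{cor}
Let $\cT_n$ be jointly measurable.\newline
$a.$ Suppose that under $H_0$ we have $\cE_{n,c}\overset d\to\cE_c$ for a process that satisfies Assumption \ref{as}. Suppose $x_\alpha$ exceeds some $x$ that satisfies one of the above sufficient conditions for $\cW_c(x)=S(x)$. Then $\limsup_nP(\cE_{n,c}>x_\alpha)\le\alpha$, and no smaller critical value has this property for all such processes.\newline
$b.$ If $\cT_n(\lambda)\overset p\to\infty$ for each $\lambda$ in a set of positive $\mu$-measure, then $P(\cE_{n,c}>x_\alpha)\to1$.
\end{corollary}

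\begin{remark}
The functional in (\ref{En}) is $1$-Lipschitz in the sup-norm, so weak convergence of $\cT_n$ in $l_\infty(\Lambda)$ gives the convergence needed in ($a$). For a particular kernel the test may be conservative. In the Andrews--Ploberger setting it is the optimal test at its actual asymptotic size, because only the critical value has been changed.
\end{remark}

\section{Tests Aimed at Distant Alternatives}\label{sec:large}

Write
\[
B_c(x)\equiv\beta^{k/2}e^{\kappa x/2},
\]
so that (\ref{AP}) equals $B_c(\cE_{n,c})$. By adding independent noise at each $\lambda$, a kernel can make $B_c(\cE_c)$ behave like $B_{c'}(X)$ for any $c'\le c$. If $x_\alpha>k$, then $B_{c'}(x_\alpha)$ is largest at $1+c'=x_\alpha/k$, where it equals
\[
t_\alpha\equiv(k/x_\alpha)^{k/2}e^{(x_\alpha-k)/2}.
\]
This explains the boundary in Theorem \ref{th:main}.b. It also suggests the critical value
\[
x^*_\alpha(c)\equiv
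\begin{cases}
x_\alpha&\text{if }k(1+c)\le x_\alpha,\\
\kappa^{-1}\{2\log t_\alpha+k\log(1+c)\}&\text{if }k(1+c)>x_\alpha.
\end{cases}
\]
In the second case $B_c(x^*_\alpha(c))=t_\alpha$. At small levels no other kernel does appreciably more harm.

\begin{theorem}\label{th:unif}
Fix $k$.\newline
$a.$ If $x_\alpha>k$, then for every $c$ we have $\cW_c(x^*_\alpha(c))\ge\alpha$, and $\cW_c(x)>\alpha$ for all $x<x^*_\alpha(c)$.\newline
$b.$ As $\alpha\to0$, $\ \sup_{0\le c<\infty}\cW_c(x^*_\alpha(c))=\alpha(1+o(1))$.
\end{theorem}

\begin{remark}
The limiting statistic $2\log\int e^{\cT(\lambda)/2}\mu(d\lambda)$, which corresponds to $c=\infty$, is at least $\cE_c$ for every $c$. By ($a$) it has no finite kernel-free critical value when $x_\alpha>k$. In contrast, the single threshold $t_\alpha$ serves for the normalized statistic (\ref{AP}) at all large finite $c$, in the asymptotic sense of ($b$).
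\end{remark}

\section{Examples \ref{ex:cm} and \ref{ex:thr} Continued}\label{sec:ex}

Put $m_\alpha\equiv E[X\mid X>x_\alpha]=k+2x_\alpha f(x_\alpha)/\alpha$. Jensen's inequality gives $E[\log X\mid X>x_\alpha]\le\log m_\alpha$. The last condition of Theorem \ref{th:fine}.b therefore holds at $x_\alpha$ if
\[
1+c\le L_\alpha\equiv\frac{m_\alpha-k}{k\,(\log m_\alpha-E\log X)} .
\]
We have $E\log X\approx-1.27036$ for $k=1$ and $E\log X\approx.11593$ for $k=2$. This gives the following values.
\begin{center}
\begin{tabular}{c|ccc|ccc}
\hline\hline
&\multicolumn{3}{c|}{$k=1$}&\multicolumn{3}{c}{$k=2$}\\
$\alpha$&.10&.05&.01&.10&.05&.01\\\hline
$x_\alpha$&2.706&3.841&6.635&4.605&5.991&9.210\\
$m_\alpha$&4.393&5.582&8.449&6.605&7.991&11.210\\
$L_\alpha$ (rounded down)&1.233&1.532&2.187&1.299&1.526&2.001\\\hline\hline
\end{tabular}
\end{center}
In both examples, rule (\ref{test}) thus has asymptotic level $\alpha$ for every kernel in each of the cases
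\[
c\le1/5,\ \alpha\le.10;\qquad c\le1/2,\ \alpha\le.05;\qquad c\le1,\ \alpha\le.01 .
\]
The other requirements, $c\le2/k$ and $x_\alpha>2(1+c)$, hold in all three.

Outside these cases (\ref{gam}) can still be nearly sharp. For $k=c=1$ and $x=4$, its right side is numerically about $.050$. The smallest kernel-free 5\% critical value in that case therefore lies between $3.84$ and about $4.0$.

\section{Conclusion}\label{sec:conc}

In an explicit upper tail, perfect dependence is the least favorable kernel for every exponential average of a chi-squared process with finite $c$. There the optimal tests can be carried out with a chi-squared table. Two questions remain open. We have not located the exact point, between the ranges in Theorem \ref{th:main}, at which the chi-squared value becomes valid. In particular the case $k=c=1$, $\alpha=.05$ is undecided. We also do not know whether the $o(1)$ term in Theorem \ref{th:unif} can be removed at small levels.

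\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix: Proofs}\label{app}

\subsection{Reduction to Gradient Lines}

For upper bounds on $\cW_c$ it suffices to treat finite $\Lambda$ and identity covariances. Draw $\lambda_1,\lambda_2,\dots$ independently from $\mu$, and independently of $Z$. The integral in $\cE_c$ has finite mean, so the statistic based on the empirical measure of $\lambda_1,\dots,\lambda_\ell$ converges almost surely to $\cE_c$. By conditioning on the draws and Fatou's lemma, any bound on $P(\cE_c>x)$ for finite families holds in general. For a finite family, add independent Gaussian noise to each vector so that its covariance becomes $I_k$. The acceptance region is convex and symmetric, so by Anderson's (1955) inequality this cannot lower the rejection probability.

We may thus let $\xi$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$, and consider
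\[
Y(\xi)\equiv\frac2\kappa\log\sum_{i=1}^\ell w_ie^{\kappa T_i/2},\qquad T_i\equiv\|P_i\xi\|^2,
\]
with $Y\equiv\sum_iw_iT_i$ if $\kappa=0$. The $w_i>0$ sum to one, and the $P_i$ are orthogonal projections of rank $k$. After discarding unused directions, their ranges span $\mathbb R^d$. Define
\[
\pi_i\equiv w_ie^{\kappa(T_i-Y)/2},\quad \bar P\equiv\sum_i\pi_iP_i,\quad v\equiv\bar P\xi,\quad q\equiv\|v\|^2,\quad m\equiv\xi\cdot v=\sum_i\pi_iT_i .
\]
The $\pi_i$ sum to one and $0\prec\bar P\preceq I_d$. For a vector field $u$, write $\operatorname{div}_\gamma u\equiv\operatorname{div}u-\xi\cdot u$.

\begin{lemma}\label{lm:pt}
$Y$ is strictly convex and $\nabla Y=2v$. For $\xi\ne0$,
\[
0<q\le m,\qquad Y\le m,\qquad \operatorname{div}_\gamma v=k-\beta m-\kappa q,\qquad v\cdot\nabla q\ge2q^2/m .
\]
\end{lemma}

\noindent\textbf{Proof.} Differentiation gives $\nabla Y=2v$ and $\nabla\pi_i=\kappa\pi_i(P_i\xi-v)$. The Jacobian matrix of $v$ is therefore
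\[
\nabla v=\bar P+\kappa\sum_i\pi_i(P_i\xi-v)(P_i\xi-v)^{\top}\succeq\bar P\succ0 .
\]
This gives strict convexity. The trace is $k+\kappa(m-q)$, which gives the divergence formula. Next, $q\le m$ because $\bar P^2\preceq\bar P$. We have $m=Y$ if $\kappa=0$, and otherwise $m-Y=(2/\kappa)\sum_i\pi_i\log(\pi_i/w_i)\ge0$. Finally $v\cdot\nabla q=2v^\top(\nabla v)v\ge2v^\top\bar Pv$, and the Cauchy--Schwarz inequality gives $q^2=(v^\top\bar P\xi)^2\le(v^\top\bar Pv)\,m$. \QED\medskip

By Jensen's inequality $Y\ge\sum_iw_iT_i\ge\|\xi\|^2/K$ for some finite $K$. The positive level sets of $Y$ are thus compact smooth hypersurfaces. The flow of $v/(2q)$ raises $Y$ at unit speed, and it identifies $\mathbb R^d\setminus\{0\}$ diffeomorphically with $\{Y=y_0\}\times(0,\infty)$. In these coordinates $(\omega,y)$, with $y=Y$, write $\gamma$ as $\rho(\omega,y)\,d\omega\,dy$. Here $d\omega$ is surface measure and $\rho$ is smooth and positive. Primes denote derivatives in $y$ along a fixed line $\omega$.

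Liouville's formula gives
\[
\frac{\rho'}\rho=\operatorname{div}_\gamma\frac v{2q}=\frac{\operatorname{div}_\gamma v}{2q}-\frac{q'}q .
\]
Define the flux $J\equiv2q\rho$. By Lemma \ref{lm:pt},
\begin{equation}\label{J}
J'=(k-\beta m-\kappa q)\rho,\qquad q'\ge q/m .
\end{equation}
Since $q\le m\le Ky$, we have $J'/J\ge k/(4Ky)$ for small $y$, so $J(0+)=0$. Put
\[
p(y)\equiv\int\rho\,d\omega,\qquad D(y)\equiv\int J\,d\omega,\qquad \bar F(y)\equiv P(Y>y).
\]
Then $p$ is the density of $Y$. When all the $P_i$ coincide, $q=m=y$, $p=f$ and $D=2yf(y)$. We will use
\begin{equation}\label{fH}
H'(y)=\frac{\beta y-k}{2y}\le\frac\beta2,\qquad yf(y)=y_0f(y_0)\,e^{-\kappa(y-y_0)/2-H(y)} .
\end{equation}

\begin{lemma}[total flux]\label{lm:flux}
For all $y>0$, $D(y)\le2y_0f(y_0)e^{\kappa(y_0-y)/2}=2kf(k)/B_c(y)$.
\end{lemma}

\noindent\textbf{Proof.} By (\ref{J}), $(e^{\kappa y/2}J)'=e^{\kappa y/2}(k-\beta m)\rho$. Integrate over $(0,y)$ and over $\omega$:
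\[
e^{\kappa y/2}D(y)=\sum_iw_iE\big[e^{\kappa T_i/2}(k-\beta T_i)\,1\{Y\le y\}\big]\le\int_0^{y_0}e^{\kappa s/2}(k-\beta s)f(s)\,ds .
\]
The inequality holds because each $T_i$ is $\chi^2_k$ and $k-\beta s$ is positive exactly for $s<y_0$. The last integrand is the derivative of $2sf(s)e^{\kappa s/2}$. The equality in the statement follows from $sf(s)\propto s^{k/2}e^{-s/2}$. \QED

\subsection{Comparison along One Line}

Fix $\omega$ and set
\[
\theta\equiv\frac yq,\qquad N\equiv\max\{1,\theta\},\qquad \eta\equiv\frac{\beta(m-y)}{2q}\ge0 .
\]
The definition of $J$ and (\ref{J}) give
\begin{equation}\label{line}
\rho=\frac{\theta J}{2y},\qquad \frac{J'}J=-\frac\kappa2-\theta H'-\eta .
\end{equation}
From $q\le m$ we get $1-\theta\le2\eta/\beta$. From $q'\ge q/m$ and $m\ge y$ we get $\theta'\le(m-y)/(qm)\le2\eta/(\beta y)$. The function $N$ is locally Lipschitz. It equals $\theta$ on $\{\theta>1\}$, and $N'=0$ almost everywhere on $\{\theta\le1\}$. Hence
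\begin{equation}\label{key}
\eta\ \ge\ \frac\beta2(N-\theta)+\frac{\beta y}2\,(N')_+\qquad\text{for almost every }y .
\end{equation}

We compare the line with model lines on which $\eta=0$ and $\theta$ is a constant $\nu\ge1$. Their flux is $J_\nu(y)\equiv e^{-\kappa y/2-\nu H(y)}$. Their inner and outer masses per unit of flux are
\[
I(\nu,y)\equiv\frac1{J_\nu(y)}\int_0^y\frac{\nu J_\nu(s)}{2s}\,ds,\qquad
O(\nu,y)\equiv\frac1{J_\nu(y)}\int_y^\infty\frac{\nu J_\nu(s)}{2s}\,ds .
\]
These satisfy
\begin{equation}\label{IO}
\partial_yI=\Big(\frac\kappa2+\nu H'\Big)I+\frac\nu{2y},\qquad
\partial_yO=\Big(\frac\kappa2+\nu H'\Big)O-\frac\nu{2y}.
\end{equation}

\begin{lemma}[decay of flux]\label{lm:decay}
On $[y_0,\infty)$, both $J/J_1$ and $J/J_N$ are nonincreasing, where $J_N(y)$ means $J_{N(y)}(y)$. Moreover $D(y)/(2yf(y))$ is nonincreasing and at most one there.
\end{lemma}

\noindent\textbf{Proof.} By (\ref{line}), the two logarithmic derivatives are $(1-\theta)H'-\eta$ and $(N-\theta)H'+N'H-\eta$. On $[y_0,\infty)$ we have $0\le H'\le\beta/2$ and $0\le H\le\beta y/2$, so both are nonpositive by (\ref{key}). For the last claim, integrate over $\omega$ and use (\ref{fH}) and Lemma \ref{lm:flux} at $y_0$. \QED

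\begin{lemma}[outer mass]\label{lm:out}
If $\beta x\ge\max\{k,2\}$, then $\int_x^\infty\rho\,dy\le J(x)\,O(N(x),x)$.
\end{lemma}

\noindent\textbf{Proof.} Let $y\ge x$ and $\nu\ge1$. The substitution $s=ye^{u/\nu}$ gives
\[
O(\nu,y)=\frac12\int_0^\infty\exp\Big\{\frac{ku}2-\frac{(\nu\beta+\kappa)y}2\,(e^{u/\nu}-1)\Big\}du .
\]
Both $\nu(e^{u/\nu}-1)$ and $e^{u/\nu}-1$ decrease in $\nu$, so $\partial_\nu O\ge0$. Since $H(s)\ge H(y)$ for $s\ge y\ge y_0$, the definition of $O$ shows that $O/\nu$ is nonincreasing in $\nu$. Thus $0\le\partial_\nu O\le O/\nu\le\beta yO/2$.

By (\ref{line}) and (\ref{IO}), with $O$ evaluated at $(N(y),y)$,
\[
\frac{(JO)'}J=-\frac\theta{2y}+(N-\theta)\Big(H'O-\frac1{2y}\Big)+N'\,\partial_\nu O-\eta O\ \le\ -\frac\theta{2y}
\]
almost everywhere. The inequality uses $H'\le\beta/2$ and (\ref{key}). So $(JO)'\le-\rho$. Integrate over $[x,\infty)$ and use $JO\ge0$. \QED

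\begin{lemma}[inner mass]\label{lm:in}
If $c\le2/k$, then $\int_0^x\rho\,dy\ge J(x)\,I(N(x),x)$ for all $x>0$.
\end{lemma}

\noindent\textbf{Proof.} Put $b\equiv(\nu\beta+\kappa)/2$. Then
\[
I(\nu,y)=\frac\nu2\int_0^1t^{\nu k/2-1}e^{by(1-t)}dt=\frac1k\sum_{j\ge0}y^j\prod_{i=1}^j\frac{\nu\beta+\kappa}{\nu k+2i}.
\]
The integral shows that $\partial_yI\le bI$, and the series shows that $I\ge1/k$. Since $k\kappa\le2\beta$, each factor in the product is nondecreasing in $\nu$, with limit $\beta/k$. Its logarithmic derivative in $\nu$ is at most $\beta/(2b)$. Hence
\[
0\le\partial_\nu I\le\frac\beta{2b}\,y\,\partial_yI\le\frac{\beta y}2I .
\]
Also $I\ge1/k$ gives $H'I+1/(2y)\le\beta I/2$. With $I$ evaluated at $(N(y),y)$, (\ref{line}), (\ref{IO}) and (\ref{key}) now give
\[
\frac{(JI)'}J=\frac\theta{2y}+(N-\theta)\Big(H'I+\frac1{2y}\Big)+N'\,\partial_\nu I-\eta I\ \le\ \frac\theta{2y}
\]
almost everywhere. So $(JI)'\le\rho$. For $y<y_0$ the series gives $I\le1/(k-\beta y)$, so $JI\to0$ as $y\to0$. Integrate over $(0,x]$. \QED

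\subsection{The Model Lines}

Let $E_\nu$ denote expectation when $V$ has density proportional to $J_\nu(y)/y$. By (\ref{fH}) this density is also proportional to $e^{-(\nu-1)H}f$, and to $y^{\nu k/2-1}e^{-(\nu\beta+\kappa)y/2}$. Thus
\begin{equation}\label{model}
\frac{O(\nu,x)}{O(\nu,x)+I(\nu,x)}=\frac{Q_\nu(x)}{Q_\nu(0)}=P\Big(\chi^2_{\nu k}>\frac{\nu+c}{1+c}\,x\Big).
\end{equation}

\begin{lemma}\label{lm:mono}
On $\nu\ge1$: $(a)$ if $x\ge y_0$, then $A_x(\nu)\equiv\nu E_\nu[H(V)\mid V>x]$ is nondecreasing; $(b)$ if $c\le2$, then $A_0(\nu)\equiv\nu E_\nu[H(V)]$ is nonincreasing.
\end{lemma}

\noindent\textbf{Proof.} ($a$) Given $V>x$, the variable $H(V)-H(x)$ has density proportional to $g(s)e^{-\nu s}$ on $s>0$. Here $g(s)\equiv e^{-\kappa y/2}/(\beta y-k)$, with $y>x$ determined by $H(y)=H(x)+s$. With $t\equiv\beta y/k>1$, differentiation gives
\[
-s\frac{d}{ds}\log g(s)=\Big(1-\frac{H(x)}{H(y)}\Big)\cdot\frac{t(t-1-\log t)}{(t-1)^2}\cdot\Big(1+\frac{ck(t-1)}2\Big).
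\]
The middle factor equals $\int_0^1tu/(1-u+tu)\,du$. All three factors are therefore nonnegative and nondecreasing in $s$. It follows that $g(u/\nu_2)/g(u/\nu_1)$ is nondecreasing in $u$ when $\nu_2>\nu_1$.

The variable $\nu\{H(V)-H(x)\}$ has conditional density proportional to $g(u/\nu)e^{-u}$. It thus increases with $\nu$ in likelihood ratio order, and so does its mean. Adding $\nu H(x)$ proves ($a$).

($b$) Put $a\equiv\nu k/2$ and $s\equiv c/\nu$, and let $\psi$ be the digamma function. The mean and logarithmic mean of a gamma law give
\[
A_0(\nu)=a\{\log a-\psi(a)\}+\frac{kc}2\cdot\frac{\log(1+s)-s/(1+s)}s ,
\]
where the second term is absent if $c=0$. Binet's formula states that $\log a-\psi(a)=\int_0^\infty h(t)e^{-at}dt$ with $h(t)\equiv(1-e^{-t})^{-1}-t^{-1}$. The derivative of $h$ is $t^{-2}-\{2\sinh(t/2)\}^{-2}>0$. So the first term, which is $\int_0^\infty h(u/a)e^{-u}du$, decreases in $\nu$.

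The derivative in $s$ of the last fraction has the sign of
\[
\frac{s^2}{(1+s)^2}+\frac s{1+s}-\log(1+s).
\]
This expression vanishes at $0$, has derivative $s(1-s)/(1+s)^3$, and equals $10/9-\log3>0$ at $s=2$. It is therefore positive on $(0,2]$. Since $s=c/\nu\le2$, the second term also decreases in $\nu$. \QED

\subsection{Proofs of the Main Results}

\noindent\textbf{Proof of Theorem \ref{th:fine}.}

\noindent\textbf{Claim (a).} Since $H(y_0)=0$, Lemma \ref{lm:decay} gives $J(x)\le J(y_0)e^{\kappa y_0/2}J_\nu(x)$ with $\nu=N(x)$. By Lemma \ref{lm:out} and (\ref{fH}), each line satisfies
\[
\int_x^\infty\rho\,dy\le J(y_0)\,e^{\kappa y_0/2}\int_x^\infty\frac{\nu J_\nu(s)}{2s}\,ds=\frac{J(y_0)}{2y_0f(y_0)}\,\nu Q_\nu(x).
\]
Bound $\nu Q_\nu(x)$ by its supremum, integrate over $\omega$, and use $D(y_0)\le2y_0f(y_0)$. This proves the inequality.

Next, $\nu\,\partial_\nu\log\{\nu Q_\nu(x)\}=1-A_x(\nu)\le1-A_x(1)$ by Lemma \ref{lm:mono}. If $A_x(1)\ge1$, the supremum is attained at $\nu=1$, where it equals $S(x)$.

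\noindent\textbf{Claim (b).} By Lemmas \ref{lm:out} and \ref{lm:in}, the fraction of the mass of a line that lies beyond $x$ is at most (\ref{model}) with $\nu=N(x)$. Integration over $\omega$ gives (\ref{gam}). By Lemma \ref{lm:mono},
\[
\nu\,\partial_\nu\log\frac{Q_\nu(x)}{Q_\nu(0)}=A_0(\nu)-A_x(\nu)\le A_0(1)-A_x(1).
\]
Under the stated condition the right side is nonpositive, so the supremum is again $S(x)$. \QED\medskip

Two further facts are needed. The first gives lower bounds. Let $c>0$ and $0<c'\le c$, and put $\tau^2\equiv c'/c$. Take equal weights on $Z_i\equiv\tau G_0+\sqrt{1-\tau^2}\,G_i$, $1\le i\le\ell$, where the $G_i$ are independent $N(0,I_k)$. We have $B_c(\|z\|^2)=E\exp\{\vartheta\cdot z-\|\vartheta\|^2/2\}$ for $\vartheta\sim N(0,cI_k)$. Hence $E[B_c(\|Z_i\|^2)\mid G_0]=B_{c'}(\|G_0\|^2)$. By the conditional law of large numbers, $B_c(\cE_c)\to B_{c'}(\|G_0\|^2)$ almost surely as $\ell\to\infty$. Therefore
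\begin{equation}\label{low}
\cW_c(x)\ge P\big(B_{c'}(X)>B_c(x)\big),\qquad0<c'\le c .
\end{equation}

The second concerns the Gaussian perimeter $\Pi(y)$ of $\{Y\le y\}$, which is the integral of the density of $\gamma$ over $\{Y=y\}$. The coarea formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{per}
\Pi(y)^2=\Big(\int2\sqrt q\,\rho\,d\omega\Big)^2\le2p(y)D(y).
\end{equation}
Combining such a bound with isoperimetry is the classical level set method; see Talenti (1976).\medskip

\noindent\textbf{Proof of Theorem \ref{th:main}.}

\noindent\textbf{Claim (a).} With $u\equiv k^{-1/2}$, the hypothesis reads $\beta x/k\ge1+2u+2u^2$. Since $\log(1+2u+2u^2)\le2u$, we get $H(x)\ge ku^2=1$. Now apply Theorem \ref{th:fine}.a.

\noindent\textbf{Claim (b).} Let $c>0$. We have $\partial_c\log B_c(x)=\{x-k(1+c)\}/\{2(1+c)^2\}<0$. So $B_{c'}(x)>B_c(x)$ for some $c'\in(0,c)$, and (\ref{low}) gives $\cW_c(x)>S(x)$. For $c=0$, the average of many independent $\chi^2_k$ variables tends to $k>x$, so $\cW_0(x)=1$.

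\noindent\textbf{Claim (c).} Here, and only here, we use the symmetric Gaussian isoperimetric theorem of Barchiesi and Julin (2020). There is an $\varepsilon_0>0$, independent of the dimension, with the following property. If a set is symmetric about the origin and has Gaussian measure $1-\varepsilon$, where $0<\varepsilon\le\varepsilon_0$, then its Gaussian perimeter is at least that of the symmetric strip of the same measure. That perimeter is $\Psi(\varepsilon)\equiv2\phi(z)$, where $2\bar\Phi(z)=\varepsilon$.

We have $d\log\Psi/d\log\varepsilon=z\bar\Phi(z)/\phi(z)$, which tends to one as $\varepsilon\to0$. Decrease $\varepsilon_0$ so that this derivative is at least $3/4$ on $(0,\varepsilon_0]$.

Let $k=1$. Since $E[B_c(Y)]=1$, Markov's inequality gives $\bar F(y_0)\le\sqrt{1+c}\,e^{-c/2}$. Choose $c_0$ so that this is at most $\varepsilon_0$ for all $c\ge c_0$. For $c<c_0$ the claim follows from ($a$) if $C$ is large, so let $c\ge c_0$. On $[y_0,\infty)$ define
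\[
R\equiv\bar F/S,\qquad r\equiv p/f,\qquad \delta\equiv1-D/(2yf).
\]
By Lemma \ref{lm:decay}, $\delta$ is nondecreasing and lies in $[0,1)$. By (\ref{J}) and $m\ge y$, we have $D'\le(k-\beta y)p-\kappa D/2$. This is equivalent to
\begin{equation}\label{del}
\delta'\ge(r-1+\delta)H' .
\end{equation}

Since $\Psi(S(y))=2\sqrt y\,f(y)$, inequality (\ref{per}) gives $r(1-\delta)\ge\{\Psi(\bar F)/\Psi(S)\}^2$. Wherever $R>1$ the right side is at least $R^{3/2}$, so $r\ge R+(R-1)/2+\delta$. Also $R'=(f/S)(R-r)$, and $f/S\ge1/2$ for $k=1$. Hence
\begin{equation}\label{R}
R'\le-(R-1+2\delta)/4\qquad\text{wherever }R>1 .
\end{equation}

Put $y_1\equiv y_0+1$, and suppose that $R(x)>1$ for some $x>y_1$. By (\ref{R}), $R$ is decreasing and greater than one on all of $[y_0,x]$. On $[y_0,y_1]$ we then have $r\ge R(y_1)$, so (\ref{del}) gives
\[
\delta(y_1)\ge\{R(y_1)-1\}H(y_1).
\]
On $[y_1,x]$ we have $\delta\ge\delta(y_1)$, so integration of (\ref{R}) gives
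\[
R(y_1)-1\ge2\delta(y_1)\{e^{(x-y_1)/4}-1\}.
\]
Together these imply $2H(y_1)\{e^{(x-y_1)/4}-1\}\le1$. Now $2H(y_1)=\beta-\log(1+\beta)\ge\beta^2/4$, so
\[
x\le2+c+4\log\{1+4(1+c)^2\}.
\]
For every larger $x$ we conclude that $\bar F(x)\le S(x)$. \QED\medskip

\noindent\textbf{Proof of Corollary \ref{cor}.} In ($a$), $\cW_c=S$ on a left neighborhood of $x_\alpha$. The portmanteau theorem gives $\limsup_nP(\cE_{n,c}>x_\alpha)\le P(\cE_c\ge x_\alpha)\le\alpha$. A process that is constant in $\lambda$ rules out smaller critical values.

For ($b$), let $\Lambda_1$ be the stated set and fix $M>0$. Jensen's inequality gives $\cE_{n,c}\ge\int_{\Lambda_1}\min\{\cT_n(\lambda),M\}\mu(d\lambda)$. By bounded convergence the right side tends to $M\mu(\Lambda_1)$ in mean. Let $M\to\infty$. \QED\medskip

\noindent\textbf{Proof of Theorem \ref{th:unif}.} Write $x^*\equiv x_\alpha^*(c)$.

\noindent\textbf{Claim (a).} If $k(1+c)\le x_\alpha$, use $\cW_c\ge S$. Otherwise use (\ref{low}) with $c'=x_\alpha/k-1$, for which $B_{c'}(x_\alpha)=t_\alpha=B_c(x^*)$.

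\noindent\textbf{Claim (b).} For $c\le1$ and all sufficiently small $\alpha$, Theorem \ref{th:main}.a gives $\cW_c(x^*)=\alpha$. So let $c\ge1$. Then
\[
B_c(x^*)\ge\underline t\equiv\min\big\{t_\alpha,\ (k/x_\alpha)^{k/2}e^{x_\alpha/4}\big\},
\]
and $\underline t\to\infty$ as $\alpha\to0$. We claim that
\begin{equation}\label{Db}
D(y)\le2x_\alpha f(x_\alpha)\,e^{(x^*-y)/2},\qquad0<y\le x^* .
\end{equation}
If $y_0>x_\alpha$, this follows from Lemma \ref{lm:flux}, because $kf(k)/t_\alpha=x_\alpha f(x_\alpha)$ and $\kappa\le1$. If $y_0\le x_\alpha$, it follows from Lemma \ref{lm:flux} on $(0,y_0]$ and Lemma \ref{lm:decay} on $[y_0,x_\alpha]$, because $yf(y)e^{y/2}$ is increasing.

Define $z(y)$ by $\bar\Phi(z(y))=\bar F(y)$, so that $p=\phi(z)z'$. The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) states that $\Pi(y)\ge\phi(z(y))$. With (\ref{per}) it gives $z'/\phi(z)\ge1/(2D)$.

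Take $\alpha$ so small that $\underline t>2$, and define $y_2\in(0,x^*)$ by $B_c(y_2)=2$. Markov's inequality gives $z(y_2)\ge0$. Also $e^{-(x^*-y_2)/2}\le2/\underline t$. Integrating over $[y_2,x^*]$ and using (\ref{Db}),
\[
\int_0^{z(x^*)}\frac{du}{\phi(u)}\ \ge\ M_\alpha\equiv\frac{1-2/\underline t}{2x_\alpha f(x_\alpha)} .
\]
Thus $\cW_c(x^*)\le\bar\Phi(\zeta)$, where $\zeta$ solves $\int_0^\zeta du/\phi(u)=M_\alpha$ and does not depend on $c$.

As $\alpha\to0$ we have $M_\alpha\to\infty$ and $M_\alpha\sim1/\{\zeta\phi(\zeta)\}$. Hence $\zeta^2\sim2\log M_\alpha\sim x_\alpha$, and
\[
\bar\Phi(\zeta)\sim\frac1{\zeta^2M_\alpha}\sim2f(x_\alpha)\sim S(x_\alpha)=\alpha .
\]
Together with ($a$) this proves ($b$). \QED

\end{document}
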